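# Watermarked Tabular Data When Every Entry Is Attacked

Claude

*Autonomous unpublished manuscript*

## Abstract

The binning watermark of He et al. moves each entry of a table into the nearest of $m$ secret "green" intervals. Its robustness guarantee relies on the entries that an attacker leaves alone. We ask what remains when all $N$ entries are moved, by a root-mean-square distance $\sigma$ much larger than the interval width. Counting green entries then fails, but the watermark survives. For fine binning, the best power at level $\alpha$ that can be guaranteed against all such attacks is

$$\Phi\Big(\sqrt{35N/(12m\sigma)^5}-z_\alpha\Big)+o(1),$$

and an asymptotically optimal attack adds triweight noise. We solve the same game for every local embedding rule. Each rule is either erasable at cost $O(1/m)$ or withstands distortion of order $N^{1/(2r+1)}/m$. One trigonometric polynomial determines $r$ and the sharp constant. In particular, changing how ties are broken raises the tolerated distortion from order $N^{1/5}/m$ to order $N^{1/3}/m$, with the same fidelity bound.

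## 1 Introduction

Synthetic tables are often rounded, perturbed and shuffled after release, and these operations touch every entry. A watermark that establishes a table's origin should survive them.

He et al. [1] adapted the green lists of text watermarking [2] to continuous columns. They cut $[0,1]$ into $m$ pairs of intervals, colour one interval of each pair green, and move each fractional part into the nearest green interval. Their detector counts green entries. Their Theorem 4 shows that a noised entry is green with probability tending to $1/2$. Accordingly, their Theorem 5 needs about $N^{3/4}$ of the $N$ entries to be untouched. Later guarantees for binning watermarks also concern the green count (see Appendix A).

We ask whether a table in which *every* entry has been moved across many intervals still depends detectably on the key. It does, because the nearest green interval sometimes belongs to the neighbouring pair. The embedding therefore transfers mass between pairs, and an attacker without the key can attenuate this transfer only polynomially. Our contributions are as follows.

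- **Exact value of the game.** For every local embedding rule, we find the limiting minimax power against all attacks of bounded mean-square distortion. The attacker may inspect the whole table and shuffle its rows.
- **An optimal detector.** It does not use the data distribution or the form of the attack, and its false-positive bound holds for every fixed table.
- **A fifth-power law.** The rule of [1] needs on the order of $(m\sigma)^5$ entries, and triweight noise is its worst attack. For additive noise of unknown law, the result also covers tables with many more rows than intervals.
- **The role of ties.** Three rules with the same green lists, green counts and fidelity bound tolerate distortions $O(1/m)$, $\Theta(N^{1/5}/m)$ and $\Theta(N^{1/3}/m)$.

## 2 Watermarking Tabular Data

### 2.1 Problem Statement

The table $\mathbf X$ has $n$ i.i.d. rows and a fixed number $p$ of possibly dependent columns. Put $N=np$. The row density $f$ is fixed, and $\sqrt f$ is $C^1$ with square-integrable gradient. Each column is watermarked with an independent key, giving $\mathbf X_w$.

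An *attack with budget $\sigma$* is a randomized map from $\mathbf X_w$ to a table $\mathbf Y$ such that, after some permutation of rows,

$$\|\mathbf Y-\mathbf X_w\|_F^2\le N\sigma^2 .$$

The attacker knows $f$, $m$, the embedding rule and the detector, but sees neither the keys nor $\mathbf X$.

A *detector* sees $\mathbf Y$ and the keys, and may depend on $\sigma$. It has *level* $\alpha\in(0,1)$ if it flags each fixed table with probability at most $\alpha$ over the keys. The minimax power is

$$\mathrm{Pow}(\sigma)=\sup_{\text{level-}\alpha\text{ detectors}}\ \inf_{\text{attacks with budget }\sigma}\Pr(\mathbf Y\text{ is flagged}).$$

We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Data Binning with Local Rules

Multiply all values by $m$, so that the budget becomes $s=m\sigma$. Pair $k$ is $[k,k+1)$. Its left and right halves have labels $b=-1$ and $b=+1$, and the half labelled $e_k$ is green. The key $(e_k)_{k\in\mathbb Z}$ consists of $m$ independent fair signs, repeated periodically.

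A *local rule* is defined for all sign sequences and commutes with integer shifts. It keeps green points fixed and sends a red point $x$ to a uniform point of a green interval within bounded distance. The choice of interval may be randomized, and uses only $x$ and the signs within bounded distance of $x$.

Apply the rule to Lebesgue measure, and let $F_k$ be the net mass carried from left to right across the point $k+1$. Pair $k$ ends with mass $M_k=1+F_{k-1}-F_k$. Define

$$P_k=M_k-1,\qquad \gamma=\mathbb E[e_0M_0],\qquad H_k=(e_k-\gamma)M_k .$$

On half $b$ of pair $k$, the resulting density is

$$w(x)=M_k(1+be_k)=(1+b\gamma)(1+P_k)+bH_k. \tag{1}$$

A *local field* is a sequence obtained by shifting one function of finitely many signs. For centered local fields of i.i.d. signs, set $S_{XY}(\theta)=\sum_k\mathbb E[X_kY_0]e^{-ik\theta}$. Let $a,c$ be the finitely supported sequences with transforms $\hat a=S_{HH}/S_{HH}(0)$ and $\hat c=S_{PH}/S_{HH}(0)$. Define

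$$U=a*P-c*H,\qquad D=\frac{S_{PP}S_{HH}-|S_{PH}|^2}{S_{HH}(0)} .$$

Up to filtering, $U$ is the part of the excess mass $P$ that cannot be predicted linearly from the within-pair imbalance $H$. Write $(\nabla V)_k=V_k-V_{k-1}$.

**Lemma 1 (Residual spectrum).** *We have $|\gamma|\le1/2$, $S_{HH}(0)>0$, and*

$$S_{UH}=0,\qquad S_{UP}=D,\qquad S_{UU}=\hat aD .$$

*Either $D\equiv0$, or $D(\theta)=\kappa\theta^{2r}+O(\theta^{2r+2})$ for some $\kappa>0$ and integer $r\ge1$. In the second case, $U=\nabla^rV$ for a centered local field $V$.*

We call $r$ the *order* of the rule. All proofs are in Appendix B.

**An illustrative example.** A red interval always touches its green partner. Say there is a *tie* if its other neighbour is also green. The following rules use the partner when there is no tie, and each moves an entry by at most $1/m$ in the original units. Put $\xi_k=e_ke_{k+1}$, so that the $e_k$ and $\xi_k$ are jointly orthonormal.

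- *Partner rule.* Ties go to the partner. Then $F=0$ and $D\equiv0$.
- *Nearest rule.* Each half of a tied interval goes to the closer side. This is the rule of [1] (see the end of Appendix B.6 for the convention at integers). Here $F_k=-(e_k+e_{k+1})/8$, so $P_k=(e_{k+1}-e_{k-1})/8$ and $H=e+\nabla\xi/8$. Hence
$$D(\theta)=\frac{\sin^2\theta\,\sin^2(\theta/2)}{256},\qquad r=2,\quad\kappa=\frac1{1024}.$$
- *Right rule.* Ties go to the right. Here $F_k=(1-e_k)(1-e_{k+1})/8$, so $P_k=(e_{k+1}-e_{k-1}-(\nabla\xi)_k)/8$ and $H=e-P$. Hence
$$D(\theta)=\frac{\sin^2(\theta/2)}{16},\qquad r=1,\quad\kappa=\frac1{64}.$$

## 3 Detection of the Attacked Watermark

Fix a rule of order $r$. The detector smooths $U$ at the scale of the attack. The best smoothing profile comes from the problem

$$J_r=\inf\Big\{\|\varphi^{(r)}\|_2^2:\ \varphi\text{ a probability density},\ \int x^2\varphi\le1\Big\}.$$

This is Terrell's maximal smoothing problem [11]. The value $J_1=15/7^{5/2}$ is attained by the biweight density. The value $J_2=35/243$ is attained by the *triweight* density $\frac{35}{96}(1-x^2/9)_+^3$.

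**Lemma 2 (Profile).** *We have $J_r>0$. For each $\eta\in(0,J_r)$, there are $A,B>0$ and a density $\varphi\in C^{2r+1}(\mathbb R)$ with $\int x^2\varphi<1$, $\|\varphi^{(r)}\|_2^2\le J_r+\eta$, and*

$$(-1)^r\varphi^{(2r)}(x)\ge J_r-\eta-B(x^2-1)\quad\text{for all }x. \tag{2}$$

*It is positive exactly on $(-A,A)$, and proportional to $(A^2-x^2)_+^{2r+2}$ near $\pm A$.*

Let $\varphi_s$ be the probability mass function on $\mathbb Z$ proportional to $\varphi(u/s)$. The *score* of a value $y$ is $G_{\lfloor y\rfloor}$, where

$$G=\varphi_s*U=(\nabla^r\varphi_s)*V$$

is computed from the key of its column. Choose $L=As+O(1)$ so that every term of the score uses only signs within distance $L$ of $y$. Distances between entries are measured on the circle $\mathbb R/m\mathbb Z$.

**Algorithm 1 (Detection).**

1. Call an entry *isolated* if no other entry of its column lies within distance $2L$.
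2. Add the scores of the isolated entries. Let $N'$ be their number.
3. Flag the table if the total exceeds the $(1-\alpha)$-quantile of a sum of $N'$ independent copies of $G_0$.

In a fixed table, the isolated scores use disjoint signs. The algorithm therefore has level $\alpha$.

Our asymptotic regime is

$$s\to\infty,\qquad \frac{\kappa J_rN}{s^{2r+1}}\to\tau^2,\qquad 0<\tau<\infty. \tag{3}$$

Put $\tau_\eta=\tau(J_r-\eta)/\sqrt{J_r(J_r+\eta)}$, which tends to $\tau$ as $\eta\to0$.

**Theorem 1 (Power against every attack).** *Assume (3) and $ns^r/m\to0$. Uniformly over attacks with budget $\sigma$, Algorithm 1 has power at least $\Phi(\tau_\eta-z_\alpha)-o(1)$.*

**Remark 1.** Because $U$ is uncorrelated with $H$, the attacker cannot change an entry's expected score by exploiting which half of its pair it occupies. That expectation depends only on the displacement, and (2) bounds it below by a parabola. A mean-square budget controls the sum of these parabolas, however the budget is spent.

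## 4 Robustness of the Watermark

No detector can improve on Theorem 1, even if it knows $f$ and the attack.

**Theorem 2 (Optimal attacks).** *Consider detectors that flag the unwatermarked table $\mathbf X$ with probability at most $\alpha+o(1)$.*

1. *If $D\equiv0$, $n\to\infty$ and $n/m^2\to0$, an attack with budget $O(1/m)$ holds their power to $\alpha+o(1)$.*
2. *If the rule has order $r$, (3) holds and $n\sigma^2\to0$, an attack with budget $\sigma$ holds their power to $\Phi(\tau-z_\alpha)+o(1)$.*

**Corollary 2.1 (Value of the game).** *For a rule of order $r$, if (3) holds and $ns^r/m\to0$, then*

$$\mathrm{Pow}(\sigma)\to\Phi(\tau-z_\alpha).$$

*Fix a target power $\pi\in(\alpha,1)$, and let $\sigma^*=\sup\{\sigma:\mathrm{Pow}(\sigma)\ge\pi\}$. If $N\to\infty$ and $m/N^{1+r/(2r+1)}\to\infty$, then*

$$\sigma^*\sim\frac1m\left(\frac{\kappa J_rN}{(z_\alpha+\Phi^{-1}(\pi))^2}\right)^{1/(2r+1)} .$$

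*Proof.* Combine Theorems 1 and 2 and let $\eta\to0$. The second statement follows because $\mathrm{Pow}$ is nonincreasing in $\sigma$. ∎

**Remark 2.** Every order occurs. Sending small fractions of red intervals to adjacent pairs realizes $F=\delta\nabla^{r-1}\xi$ for small $\delta>0$. Then $P$ is even in the key and $H$ is odd, so $S_{PH}=0$ and $D\sim\delta^2\theta^{2r}$. Since $r\ge1$, no fixed local rule has a better exponent than the right rule.

## 5 Results on the Original Scheme

The three examples give the following values.

| Rule | $\tau^2$ is the limit of | Tolerated distortion |
|---|---|---|
| Partner | erasable | $O(1/m)$ |
| Nearest [1] | $35N/(12m\sigma)^5$ | $\Theta(N^{1/5}/m)$ |
| Right | $15N/\big(7^{5/2}(4m\sigma)^3\big)$ | $\Theta(N^{1/3}/m)$ |

For the nearest rule, Corollary 2.1 needs $m\gg N^{7/5}$. Against additive noise, which is the attack model of [1], the condition $m\gg N^{7/10}$ suffices and the detector is simpler. Take $\varphi$ from Lemma 2 with $r=2$, and set

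$$g(y)=-s^{-1/2}\sum_k\varphi''\Big(\frac{y-k}s\Big)e_ke_{k+1},\qquad T=\frac{\sum_{i,j}g_j(Y_{ij})}{\sqrt N\,\|\varphi''\|_2},$$

where $g_j$ uses the key of column $j$.

**Theorem 3 (Additive noise).** *Use the nearest rule, and assume (3) and $n\sigma^2\to0$. Add i.i.d. noise with second moment at most $\sigma^2$, in the original units, to every entry.*

1. *Uniformly over noise laws, $\Pr(T>z_\alpha)\to\alpha$ without the watermark, and $\Pr(T>z_\alpha)\ge\Phi(\tau_\eta-z_\alpha)-o(1)$ with it.*
2. *Triweight noise of a suitable standard deviation $(1-o(1))\sigma$ attains the bound in Theorem 2(2).*

Thus triweight noise is also optimal among all attacks in the regime of Corollary 2.1. The statistic $T$ ignores the colour of an entry. It records whether nearby pairs chose the same side. The next result shows what is lost by using colour alone.

**Proposition 1 (The green count).** *Redrawing every entry uniformly within its pair costs at most $1/m$ and makes the green indicators independent fair coins.*

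*For the nearest rule, add noise with density $\rho(\cdot/s)/s$ in scaled units, where $\rho$ has five bounded derivatives. As $m\to\infty$ with $s$ fixed, the probability of being green tends to a limit of the form*

$$\frac12+\frac{3\rho^{(4)}(0)}{512\,s^5}+O(s^{-6}).$$

**Remark 3.** For Gaussian noise, this bias reaches the sampling error $N^{-1/2}$ only when $N$ is of order $s^{10}$. Theorem 3 needs order $s^5$.

## 6 Conclusion

When every entry is attacked, the robustness of a binning watermark comes from the mass it transfers between pairs. The zero of $D$ at the origin determines the best detector, the best attack and the value of the game. Breaking ties by distance cancels the leading term of $D$, while breaking them in a fixed direction retains it.

## Appendix A. Related Works

**Tabular watermarks.** The closest work after [1] is by Ngo et al. [3]. For a related binning scheme, they bound the number of cells that must be noised to push the expected green count below threshold. Zhao et al. [4] bound the expected score of a spectral watermark under Gaussian noise. Other recent designs include [5, 6]. The bounds in [1, 3, 4] concern a specified detector and do not give the minimax power.

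**Watermarking games.** Games with distortion-constrained attackers are classical, with capacity or error exponents as payoff [7, 8]. The worst additive noise against quantization watermarks is known to be non-Gaussian in general [9, 10], and [10] computes it numerically. Here the attacker may use the whole table, and the value and optimal noise for the rule of [1] have closed forms.

**Borrowed ideas.** The problem defining $J_r$, and its solutions for $r=1,2$, come from density estimation [11]. Deriving a minimax score from a least favourable distribution follows Huber [12]. The polynomial $D$ is a rescaled partial spectrum [13]. The step function $\psi_1$ below has the coefficients of a standard biorthogonal wavelet filter [14].

## Appendix B. Proof of Main Theorems

Constants may depend on $f$, $p$, the rule and $\eta$. We use scaled units, in which the row density is $f_m(x)=m^{-p}f(x/m)$. Both $\|\operatorname{grad}\sqrt{f_m}\|_2$ and $\|\operatorname{grad}f_m\|_1$ are $O(1/m)$. In particular, each marginal wrapped onto $\mathbb R/m\mathbb Z$ has density $O(1/m)$. On windows shorter than $m$, the periodic key has the law of an i.i.d. sequence.

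### B.1 Proof of Lemma 1

Green points stay fixed, so $M_0\ge1/2$. Also $\mathbb EM_0=1$. Hence $|\gamma|=|\mathbb Ee_0(M_0-\frac12)|\le\frac12$.

Expand a centered local field $X$ in monomials of the signs, and group monomials that are translates of each other. This gives a finite sum $X=\sum_iu_i*\chi^i$, where the monomials $\chi^i_k$ are orthonormal. Thus $S_{XX}=\sum_i|\hat u_i|^2$.

For $X=H$, evaluation at the all-plus key gives $\sum_i\hat u_i(0)=1-\gamma\ne0$. Therefore $S_{HH}(0)>0$.

The three spectral identities follow from the definitions by bilinearity. The polynomial $D$ is even, and it is nonnegative because it is a positive multiple of a Gram determinant. It vanishes at $0$ because $P=-\nabla F$. This proves the dichotomy.

Finally, for $X=U$ we have $\sum_i|\hat u_i|^2=O(\theta^{2r})$. Each $\hat u_i$ is therefore divisible by $(1-e^{-i\theta})^r$, giving $U=\nabla^rV$. ∎

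### B.2 Proof of Lemma 2

Write $J=J_r$ and $\mu_2(\zeta)=\int x^2\zeta$. A minimizing sequence is tight. It is also bounded in the Sobolev space $W^{r,2}$, since Fourier transforms of densities are bounded by one. A weak limit is a minimizing density $\varphi_*$. No such density has zero $r$th derivative, so $J>0$.

By scaling, every density $\zeta\in W^{r,2}$ satisfies $\|\zeta^{(r)}\|_2^2\,\mu_2(\zeta)^{r+1/2}\ge J$. Hence $\mu_2(\varphi_*)=1$. Differentiating along $(1-t)\varphi_*+t\zeta$ at $t=0^+$ gives

$$\langle\varphi_*^{(r)},\zeta^{(r)}\rangle\ge J-B_0(\mu_2(\zeta)-1),\qquad B_0=(2r+1)J/4 .$$

Let $\zeta_\delta$ be a smooth, even, compactly supported density of variance $\delta^2$. Taking $\zeta=\zeta_\delta(\cdot-x)$ yields

$$(-1)^r(\varphi_**\zeta_\delta)^{(2r)}(x)\ge J-B_0(x^2+\delta^2-1).$$

Convolution does not increase the $L^2$ norm of the $r$th derivative.

Multiply $\varphi_**\zeta_\delta$ by a wide smooth cutoff. Add a small multiple of $(A^2-x^2)_+^{2r+2}$, with $A$ beyond the cutoff, and renormalize. These steps make arbitrarily small changes to the second moment, to the $r$th derivative in $L^2$, and to the $2r$th derivative in $L^\infty$. Finally, contract the density slightly to make its second moment less than one. For small $\delta$, the result has all the stated properties.

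We also verify the value of $J_2$. The distributional fourth derivative of the triweight density is $\frac{35}{7776}(72-40x^2)$ on $(-3,3)$, plus positive atoms at $\pm3$. It therefore dominates this quadratic on all of $\mathbb R$. For the triweight $\varphi$ and any feasible $\zeta$, we get $\langle\varphi'',\zeta''\rangle\ge35/243=\|\varphi''\|_2^2$. Cauchy–Schwarz proves optimality. The same argument with $-\varphi''$, for $\varphi=\frac{15}{16\sqrt7}(1-x^2/7)_+^2$, gives $J_1$. ∎

### B.3 Two Auxiliary Lemmas

**Lemma 3.** *Pass the coordinates of a row with density $f_m$ independently through Markov kernels $Q_j$. Suppose $Q_j$ maps Lebesgue measure to a density $q_j=O(1)$. Suppose all absolute displacements are stochastically dominated by one variable of second moment $\ell^2$. Then the output density $f^Q$ satisfies*

$$\Big\|\sqrt{f^Q}-\sqrt{f_m\textstyle\prod_jq_j}\Big\|_2=O(\ell/m).$$

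*Proof.* Disintegrate the measure $dx\prod_jQ_j(x_j,dy_j)$ with respect to $y$. This gives $f^Q(y)=\prod_jq_j(y_j)\,\mathbb E[f_m(x)\mid y]$. By the triangle inequality in conditional $L^2$, the squared norm is at most

$$\iint\Big(\sqrt{f_m(x)}-\sqrt{f_m(y)}\Big)^2dx\prod_jQ_j(x_j,dy_j).$$

Change one coordinate at a time. Coordinates already changed contribute bounded weights $q_i$. A displacement $\Delta$ in coordinate $j$ contributes at most

$$|\Delta|\int_{|u|\le|\Delta|}\big|\partial_j\sqrt{f_m}(\ldots,x_j+u,\ldots)\big|^2du.$$

This is increasing in $|\Delta|$, so it integrates to $O(\ell^2\|\partial_j\sqrt{f_m}\|_2^2)$. ∎

Let $v=\mathbb EG_0^2$. Write $\mathbb E_x[\,\cdot\,]=\mathbb E[\,\cdot\,w(x)]/\mathbb Ew(x)$ for expectation under the key law tilted by $w(x)$.

**Lemma 4.** *As $s\to\infty$ with $s/m\to0$, we have $v=(\kappa\|\varphi^{(r)}\|_2^2+o(1))s^{-2r-1}$. Uniformly for $|l-x|\le m/2$,*

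$$\mathbb E_xG_l=\kappa s^{-2r-1}\Big[(-1)^r\varphi^{(2r)}\Big(\frac{l-\lfloor x\rfloor}s\Big)+o(1)\Big]. \tag{4}$$

*Also $|G_l|=O(s^{-r})$. Under both $\mathbb E$ and $\mathbb E_x$, the variance of $G_l$ is $(1+o(1))v$ and its fourth moment is $O(v^2)$.*

*Proof.* Suppose a finitely supported sequence $d$ has transform $\kappa\theta^{2r}+O(\theta^{2r+2})$. Taylor's formula gives, uniformly in $u$,

$$(d*\varphi_s)(u)=\kappa s^{-2r-1}\big[(-1)^r\varphi^{(2r)}(u/s)+o(1)\big].$$

By (1) and $S_{UH}=0$, we have $\mathbb E_xG_l=\mathbb E[G_lP_{\lfloor x\rfloor}]$. Taking $\hat d=S_{UP}$ proves (4). Taking $\hat d=S_{UU}$, summing against $\varphi_s$ and integrating by parts gives $v$.

The representation $G=(\nabla^r\varphi_s)*V$ has $O(s)$ centered, finitely dependent terms, each of size $O(s^{-r-1})$. This gives the uniform and fourth-moment bounds. The tilt has bounded density and affects $O(1)$ signs. Redrawing those signs changes $G_l$ by $O(s^{-r-1})=o(\sqrt v)$, which proves the remaining claims. ∎

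### B.4 Proof of Theorem 1

Choose $R\le L$, independent of $s$, that bounds the embedding displacement and the radii of the signs used by $w(x)$ and $V_k$. Choose $\lambda\to\infty$ with $\lambda sn/m\to0$. Eventually $\lambda s\ge L$.

**Step 1: the keys given the table.** By Lemma 3, for every choice of keys, the law of a watermarked row is within $O(1/m)$ in $L^1$ of $f_m\prod_jw_j$. Since $n/m\to0$, we may replace the joint law of keys and table by the normalized measure

$$\Pr(de)\prod_{i=1}^n\Big[f_m(x_{i1},\ldots,x_{ip})\prod_jw_j(x_{ij})\Big]dx.$$

The total variation error is $o(1)$, for all attacks at once. Under this measure, given the watermarked and attacked tables, the column keys are independent. The key of column $j$ is tilted by $\prod_iw_j(x_{ij})$.

**Step 2: spacing.** From now on, $i$ indexes entries, and all comparisons are within a column. Call a watermarked entry *crowded* if another lies within $4R$. By the bound on wrapped marginals and Markov's inequality, the following hold with probability $1-o(1)$.

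- (a) All but $o(N)$ entries have no other entry within $6\lambda s$.
- (b) There are $o(Ns^{-r})$ crowded entries, since their expected number is $O(Nn/m)$.
- (c) No arc of length $6R$ contains four entries, since $n(n/m)^3=o(s^{1-r})=o(1)$.

Fix such a table $x$ and any output $y$ within budget, and condition on both. The detector ignores row order, so we may undo the row permutation.

Call entry $i$ *good* if it is separated as in (a), it moved by at most $\lambda s$, and no entry that moved by more than $\lambda s$ landed within $3\lambda s$ of $x_i$. At most $N/\lambda^2$ entries move by more than $\lambda s$. Each lands within $3\lambda s$ of at most one separated entry. Thus $N-o(N)$ entries are good.

For good $i$, every other output is more than $3\lambda s$ from $x_i$. In particular, $y_i$ is isolated.

**Step 3: good entries.** For good $i$, both its score and $w(x_i)$ use only signs within $2\lambda s$ of $x_i$. No other factor of the tilt, and no other good score, uses these signs. The good scores are therefore independent, with the laws given by $\mathbb E_{x_i}$.

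We have $\sum_i(\lfloor y_i\rfloor-\lfloor x_i\rfloor)^2\le N(s+1)^2$. By (2) and (4), the total mean of the good scores is at least

$$\kappa Ns^{-2r-1}(J_r-\eta-o(1))=\tau^2(J_r-\eta)/J_r-o(1).$$

By Lemma 4 and Lyapunov's theorem, their centered sum converges to $\mathcal N(0,t^2)$, where

$$t^2=\lim Nv=\tau^2\|\varphi^{(r)}\|_2^2/J_r\le\tau^2(J_r+\eta)/J_r. \tag{5}$$

**Step 4: the other isolated entries.** There are $o(N)$ of these, and their windows are disjoint. Their total score $T'$ is thus a combination of $o(Ns)$ variables $V_k$, with coefficients $O(s^{-r-1})$.

By (c), the tilted key is a product over blocks of bounded length. The $V_k$ remain finitely dependent with bounded range, so $\operatorname{Var}T'=o(Ns^{-2r-1})=o(1)$.

For the mean, observe that $\mathbb E[V_k\mid x]=\sum_i\mathbb E_{x_i}V_k$ unless $k$ is within $2R$ of a crowded entry. Indeed, away from crowded entries, at most one factor of the tilt shares signs with $V_k$, and that factor shares signs with no other. At the exceptional $k$, the discrepancy is $O(1)$ by (c). Therefore (b) gives

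$$\mathbb E[T'\mid x,y]=\sum_i\sum_{y'}\mathbb E_{x_i}G_{\lfloor y'\rfloor}+o(Ns^{-2r-1}),$$

where $y'$ ranges over the isolated outputs in the column of $i$ that are not good.

A term vanishes unless $y'$ is within $2L$ of $x_i$. This excludes good $i$, and leaves at most two values $y'$ for any other $i$. Each term is $O(s^{-2r-1})$ by (4). The mean of $T'$ is therefore $o(1)$.

**Step 5: conclusion.** Since $N'=N-o(N)$, the threshold of Algorithm 1 tends to $tz_\alpha$. Steps 3 and 4 and (5) give power at least $\Phi(\tau_\eta-z_\alpha)-o(1)$. All estimates are uniform in the admissible pair $(x,y)$, and hence in the attack. ∎

### B.5 Proof of Theorem 2

We first bound the power of any detector against an entrywise attack.

**Lemma 5.** *Suppose embedding followed by an entrywise attack moves points by $O(s)$ and maps Lebesgue measure to the density $q=1+\Gamma+O(v)$. Here $v>0$ is any sequence with $Nv\to t^2>0$, and $n\to\infty$, $ns^2/m^2\to0$. Suppose that, uniformly in $y$, the variable $\Gamma(y)$ uses only signs within $O(s)$ of $y$ and*

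$$\mathbb E\Gamma(y)=0,\quad\mathbb E\Gamma(y)^2\sim v,\quad\mathbb E\Gamma(y)^4=O(v^2),\quad\sup|\Gamma|\to0.$$

*Then every detector in Theorem 2 has power at most $\Phi(t-z_\alpha)+o(1)$.*

*Proof.* Put $\bar q(y)=\prod_jq_j(y_j)$ and $\delta=\bar q/\int\bar qf_m-1$. By Lemma 3, for every choice of keys, an attacked row is within Hellinger distance $O(s/m)$ of the density $f_m(1+\delta)$. We may use this density for all $n$ rows, at total variation cost $o(1)$.

Set $W(y)=v^{-1/2}\sum_j\Gamma_j(y_j)$. Let $Y,Y'$ be independent rows from $f_m$, independent of the keys. Except with probability $O(s/m)$, the variables $W(Y)$ and $W(Y')$ use disjoint signs. The moment assumptions give

$$\mathbb E[W(Y)W(Y')]\to0,\qquad\mathbb EW(Y)^2\to p,\qquad\mathbb E[W(Y)^2W(Y')^2]\to p^2 .$$

Consequently, in probability over the keys,

$$\int Wf_m\to0,\qquad\int W^2f_m\to p. \tag{6}$$

The remainder $\bar q-1-\sqrt v\,W$ has joint $L^2$ norm $O(v)$. Thus $n\int\delta^2f_m\to t^2$ in probability. Also $\int\delta f_m=0$ and $\sup|\delta|\to0$.

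Condition on the keys, expand the logarithm and apply Lindeberg's theorem. Under the unwatermarked law, the likelihood ratio $\Lambda=\prod_i(1+\delta(Y_i))$ satisfies $\log\Lambda\Rightarrow\mathcal N(-t^2/2,t^2)$. For any $u>0$, the power is at most

$$u\alpha+\mathbb E(\Lambda-u)_++o(1)=u\alpha+1-\mathbb E\min(\Lambda,u)+o(1).$$

With $u=\exp(tz_\alpha-t^2/2)$, this tends to $\Phi(t-z_\alpha)$. ∎

**The attack.** For a probability mass function $\nu$ on $\mathbb Z$, define

$$K_b=\big(a-(b-\gamma)c\big)*\nu,\qquad b=\pm1 .$$

These sequences sum to one, since $\hat a(0)=1$ and $\hat c(0)=0$. Send an entry in half $b$ of pair $k$ to a uniform point of pair $l$ with weight $K_b(l-k)$. This does not use the key. Starting from the density $w$, the density produced on pair $l$ is

$$\sum_kM_kK_{e_k}(l-k)=1+(\nu*U)_l. \tag{7}$$

It remains to make the weights nonnegative and to enforce the budget.

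**Part 1.** If $D\equiv0$, then $U=0$ for every key. Take $\nu(u)\propto e^{-|u|/u_0}$. As $u_0\to\infty$, the ratios $K_b(u)/\nu(u)$ tend to one uniformly. Fix $u_0$ large enough that $K_b\ge0$.

By (7) and Lemma 3, the attacked table is within total variation $O(\sqrt n/m)$ of an unwatermarked table, for every choice of keys. Given the input, displacements are independent with uniformly exponential tails. A sufficiently large constant budget $s$ is therefore met with probability $1-o(1)$. When it is not, the attacker returns the input.

**Part 2.** Take $\nu=\varphi_s$. Consider a site $u$ at distance $d\ge1$ inside the endpoints $\pm As$. By Lemma 2, $\varphi(u/s)$ is at least a constant times $(d/s)^{2r+2}$. A bounded shift of $u$ changes it by $O(s^{-1}(d/s)^{2r+1})$. Hence $K_b(u)\ge0$ once $d$ exceeds a constant.

Negative weights can therefore occur only at $O(1)$ sites, where they are $O(s^{-2r-3})$. Replace $K_b$ by its normalized positive part. By (7), the output density is

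$$q(y)=1+G_{\lfloor y\rfloor}+O(s^{-2r-3}).$$

Lemmas 4 and 5 bound the power by $\Phi(t-z_\alpha)+o(1)$, with $t$ as in (5).

Given the input, displacements are independent and $O(s)$. Since $K_b=\varphi_s+O(s^{-2})$, their second moments are $s^2(\int x^2\varphi+o(1))$. As $\int x^2\varphi<1$, the budget is met with probability $1-o(1)$, and we enforce it as in Part 1. Letting $\eta\to0$ sufficiently slowly finishes the proof. ∎

### B.6 Proof of Theorem 3 and Proposition 1

Let $h=\mathbf 1_{[1/2,1)}-\mathbf 1_{[0,1/2)}$. For the nearest rule, (1) becomes

$$w(x)=1+\sum_k\big[e_k\psi_1(x-k)+\xi_k\psi_2(x-k)\big], \tag{8}$$

where

$$\psi_1=h+\tfrac18\big(\mathbf 1_{[-1,0)}-\mathbf 1_{[1,2)}\big),\qquad\psi_2=\tfrac18\big(h-h(\cdot-1)\big).$$

Direct integration shows that the first nonzero moments are

$$\int xh=\tfrac14,\qquad\int x^3\psi_1=-\tfrac9{32},\qquad\int x^2\psi_2=-\tfrac1{16}. \tag{9}$$

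**Theorem 3, Part 1.** The assumptions give $s^{7/2}/m\to0$. Conditional on the keys, the attacked rows are i.i.d. We compute the conditional mean and variance of their scores.

Fix a column with scaled marginal density $\tilde f$, and fix a noise value $z$. By Lemma 3, (8) and $\|\tilde f'\|_1=O(1/m)$, the watermarked marginal is within $O(1/m)$ in $L^1$ of

$$\tilde f+\sum_l\tilde f(l)\big[e_l\psi_1(\cdot-l)+\xi_l\psi_2(\cdot-l)\big].$$

Integrate $g(\cdot+z)$ against this expression. Since $|g|=O(\sqrt s)$, the approximation error is $o(s^{-5/2})$. The first term, after integration by parts, is

$$\int\tilde f'(x)\,s^{1/2}\sum_k\varphi'\Big(\frac{x+z-k}s\Big)\xi_k\,dx.$$

Its $L^2$ norm over the key is $O(s/m)=o(s^{-5/2})$.

The second term has the form $\sum_{k,l}\tilde f(l)\,\xi_k[e_l\omega_1(l-k)+\xi_l\omega_2(l-k)]$. By (9) and Taylor's formula,

$$\omega_1(u)=O(s^{-7/2}),\qquad\omega_2(u)=\frac{s^{-5/2}}{32}\varphi^{(4)}\Big(\frac{u+z}s\Big)+O(s^{-7/2}).$$

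Both vanish outside $O(s)$ consecutive values of $u$. Reducing $l$ modulo $m$ leaves $O(ms)$ terms of size $O(s^{-5/2}/m)$. Each nonconstant monomial occurs a bounded number of times, so the variance over the key is $O(s^{-4}/m)=o(s^{-5})$.

The constant monomials are $\xi_k\xi_l$ with $k\equiv l\pmod m$. They contribute $(1+o(1))\omega_2(0)$ when $|z|\le m/2$, and $O(s^{-5/2})$ for every $z$.

All bounds are uniform in $z$. Average over the scaled noise $\epsilon$, using Minkowski's inequality and $\Pr(|\epsilon|>m/2)\le4s^2/m^2$. By (2), the conditional mean of one score is

$$\frac{s^{-5/2}}{32}\big(\mathbb E\varphi^{(4)}(\epsilon/s)+o_P(1)\big)\ge\frac{s^{-5/2}}{32}\big(J_2-\eta-o_P(1)\big).$$

Thus $\mathbb E[T\mid\text{keys}]\ge\tau_\eta-o_P(1)$. Without the watermark, only the first term is present, and this mean is $o_P(1)$.

For the variance, recall that embedding moves an entry by at most one. Therefore

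$$|g(X_w+\epsilon)-g(X+\epsilon)|\le\int_{-1}^1|g'(X+\epsilon+u)|\,du.$$

The right side has $L^2$ norm $O(1/s)$, because $X+\epsilon$ is independent of the key. Noised unwatermarked rows still have wrapped marginals $O(1/m)$, so the argument for (6) applies to them. With or without the watermark, the conditional variance of a row's total score therefore tends in probability to $p\|\varphi''\|_2^2$. Since $|g|=o(\sqrt n)$, Lindeberg's theorem proves Part 1.

**Theorem 3, Part 2.** Let $\rho$ be the triweight density with standard deviation $s'=(1-\eta)s$, and put $\Gamma=(w-1)*\rho$. Since $\rho''$ is Lipschitz with constant $O(s^{-4})$, (9) gives

$$\psi_1*\rho=O(s^{-4}),\qquad\psi_2*\rho=-\rho''/32+O(s^{-4}).$$

Both are supported on intervals of length $O(s)$. By (8), $\Gamma$ satisfies Lemma 5 with $v=J_2/(1024\,s'^5)$, so $t=\tau(1-\eta)^{-5/2}$. The table budget is met with probability $1-o(1)$. Let $\eta\to0$ slowly. ∎

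**Proposition 1.** The first statement holds because half of each pair is green. For the second, the green indicator is $\frac12+\frac12\sum_ke_kh(y-k)$. By (8), for $|x-y|\le m/2$ its covariance with $w(x)$ is $\frac12\sum_k\psi_1(x-k)h(y-k)$.

The watermarked marginal is within $O(1/m)$ of $\tilde fw$, and $\tilde f$ wrapped modulo one tends to the uniform density. The excess green probability therefore tends to

$$\frac1{2s}\iint\psi_1(x)h(y)\,\rho\Big(\frac{y-x}s\Big)\,dx\,dy .$$

Expand $\rho$ at zero. By (9), all terms of degree less than four vanish, and $\iint\psi_1(x)h(y)(y-x)^4\,dx\,dy=9/32$. The leading coefficient is $\frac12\cdot\frac1{24}\cdot\frac9{32}=\frac3{512}$. ∎

**The convention at integers.** In [1], an entry never crosses an integer in the original units, whereas our nearest rule allows this. The two versions differ on a given entry with probability $O(1/m)$.

In Theorem 1, they give the same table with probability $1-o(1)$. The proofs of Theorem 3(1) and Proposition 1 already allow an $L^1$ error of $O(1/m)$. In Theorem 3(2), the difference changes $q$ by $O(s^{-2})$ on a set of probability $O(s/m)$. This adds $O(s^{-3}/m)=o(1/n)$ to the squared Hellinger error in Lemma 5. All conclusions for the nearest rule therefore hold under either convention.

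## Appendix C. Limitations and Future Work

The power results are asymptotic, with a fixed number of columns and a smooth row density. The guarantee against attackers who inspect the whole table needs $m\gg ns^r$. Outside that range, nearby entries reveal more about the key, and we have not determined the value of the game against all attacks.

The constants are also small. At level $0.05$, power $0.95$ and $N=10^6$, the asymptotic formula for $\sigma^*$ evaluates to about $1.7/m$ for the nearest rule and $5.5/m$ for the right rule. Finally, the classification concerns fixed local rules on paired green lists. It does not cover rules whose range grows with $s$, or watermarks that couple different columns.
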